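\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\bar{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\rr}{\mathbf r}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Constants in Moment Bounds and Concentration Inequalities for Sample Covariance Operators in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\hat\Sigma$ be the sample covariance of $n$ independent copies of a centered Gaussian vector $X$ with covariance $\Sigma$ in a separable Banach space, and put $\rr=(\E\|X\|)^2/\|\Sigma\|$. Koltchinskii and Lounici determined $\E\|\hat\Sigma-\Sigma\|$ up to absolute constants. We find the best constants:
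\[
(1-2\rr^{-1/2})\Bigl(\sqrt{\frac{\rr}{n}}\vee\frac{\rr}{n}\Bigr)
\le\frac{\E\|\hat\Sigma-\Sigma\|}{\|\Sigma\|}
\le(1+C\rr^{-1/7})\Bigl(2\sqrt{\frac{\rr}{n}}+\frac{\rr}{n}\Bigr)
\]
for every space, every $\Sigma$ and every $n$. As $\rr\to\infty$, both bounds and all values between them are asymptotically attained, whatever the ratio $\rr/n$. The upper constants were known for Hilbert spaces. We also show that, with probability at least $1-2e^{-t}$, the variable $(1+\|\hat\Sigma-\Sigma\|/\|\Sigma\|)^{1/2}$ is within
\[
\Bigl(\sqrt{\frac tn}+\frac tn\Bigr)\wedge\sqrt{\frac{2t}{n}}
\]
of its mean. This is sharp, including the constant, for $1\ll t\ll n$ and for $t\gg n$.
\end{abstract}

\section{Introduction}

Throughout, $E$ is a real separable Banach space, $E^*$ is its dual, and $\la x,u\ra$ is the duality pairing. We observe independent copies $X_1,\dots,X_n$ of a nonzero centered Gaussian vector $X$ in $E$. The covariance and the sample covariance are the symmetric operators from $E^*$ to $E$ given by
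\[
\Sigma u=\E\la X,u\ra X,\qquad \hat\Sigma u=\frac1n\sum_{j=1}^n\la X_j,u\ra X_j .
\]
Such operators carry the norm $\|A\|=\sup\{\la Au,v\ra:\|u\|\le1,\|v\|\le1\}$. For $A=\Sigma$ the supremum is attained at a pair with $u=v$, by nonnegativity and weak$^*$ compactness. For $A=\hat\Sigma-\Sigma$, pairs with $u=\pm v$ suffice in a Hilbert space, but not in general.

The letter $C$ stands for an absolute constant that may change between lines, and $a\lesssim b$ means $a\le Cb$. We write $a\asymp b$ if $a\lesssim b\lesssim a$. For Euclidean vectors and matrices, $\la A,B\ra=\tr(A^TB)$ and $|A|=\la A,A\ra^{1/2}$, while $\|A\|$ is the spectral norm and $\preceq$ is the semidefinite order. The vector $g\in\R^d$ and the matrices $G\in\R^{n\times d}$, $h\in\R^{d\times2}$ have independent standard normal entries.

Three classical facts are used repeatedly (see \cite{BGL,Ver}). The first two are the Poincar\'e inequality and, for $L$-Lipschitz $f$, the Gaussian concentration inequality:
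\begin{equation}\label{gauss}
\Var f(g)\le\E|\nabla f(g)|^2,\qquad \log\E e^{\lambda(f(g)-\E f(g))}\le\lambda^2L^2/2 .
\end{equation}
The third is the Chevet--Gordon inequality: if $T$ is a finite subset of the unit ball of $\R^d$ and $\E\max_{u\in T}\la g,u\ra\le w$, then $\E\max_{u\in T}|Gu|\le\sqrt n+w$. Together with \eqref{gauss}, it gives
\begin{equation}\label{chevet}
\E\max_{u\in T}|Gu|^2\lesssim n+w^2 .
\end{equation}

Our bounds involve the complexity parameter introduced in \cite{KL}.

\begin{definition}
The effective rank of $\Sigma$ is $\rr=\rr(\Sigma)=(\E\|X\|)^2/\|\Sigma\|$. For $t>0$ we also set
\[
\rho=\sqrt{\frac{\rr(\Sigma)}n},\qquad
\tau=\tau_n(t)=\Bigl(\sqrt{\frac tn}+\frac tn\Bigr)\wedge\sqrt{\frac{2t}n}.
\]
\end{definition}

One always has $\rr\ge2/\pi$. In a Hilbert space, $\rr\le\tr(\Sigma)/\|\Sigma\|\le\rr+1$. We prove the following statements, with no restriction on $E$, $\Sigma$ or $n$.

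\begin{itemize}
\item The expected error satisfies
\[
(1-2\rr^{-1/2})\|\Sigma\|(\rho\vee\rho^2)\le\E\|\hat\Sigma-\Sigma\|\le(1+C\rr^{-1/7})\|\Sigma\|(2\rho+\rho^2).
\]
For large $\rr$, every value in this interval occurs to first order. So nothing more can be deduced about the leading term from $\|\Sigma\|$, $\rr$ and $n$.
\item With $\bar\rho=(1+C\rr^{-1/7})\rho$ and $t\ge1$, the inequality
\[
\Bigl|\|\hat\Sigma-\Sigma\|-\E\|\hat\Sigma-\Sigma\|\Bigr|\le\|\Sigma\|\bigl(2(1+\bar\rho)\tau+\tau^2\bigr)
\]
holds with probability at least $1-2e^{-t}$.
\end{itemize}

\section{Main results}

The starting point is the following result of Koltchinskii and Lounici \cite[Theorems 4 and 5]{KL}.

\begin{theorem}\label{thKL}
One has $\E\|\hat\Sigma-\Sigma\|\asymp\|\Sigma\|(\rho\vee\rho^2)$. For $t\ge1$, with probability at least $1-e^{-t}$,
\[
\Bigl|\|\hat\Sigma-\Sigma\|-\E\|\hat\Sigma-\Sigma\|\Bigr|\lesssim\|\Sigma\|\Bigl((1\vee\rho)\sqrt{\frac tn}\vee\frac tn\Bigr).
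\]
\end{theorem}

Their upper bound on the expectation uses generic chaining and also covers subgaussian vectors. Other proofs, of varying generality, were given by Adamczak \cite{Ad}, van Handel \cite{vH}, Liaw, Mehrabian, Plan and Vershynin \cite{LMPV}, and Zhivotovskiy \cite{Zh}, the last with explicit constants. In the Euclidean case, Bandeira, Boedihardjo and van Handel \cite{BBvH} obtained sharp leading terms with dimension-dependent remainders. The closest result to ours is the dimension-free bound of Han \cite[Corollary 1.2]{Han}; see also Stojnic \cite{St}.

\begin{theorem}\label{thHan}
If $E$ is a Euclidean space, then $\E\|\hat\Sigma-\Sigma\|\le(1+C\rr^{-1/2})\|\Sigma\|(2\rho+\rho^2)$.
\end{theorem}

Han's proof uses Gordon's min-max inequality \cite{Go}, which bounds the quadratic form $\la(\hat\Sigma-\Sigma)u,u\ra$ over arbitrary sets. In a Banach space this does not settle the matter, because the operator norm can be twice the supremum of the quadratic form (an example follows Theorem \ref{thrange}). One has to handle $u$ and $v$ together, as a matrix with two columns. Gordon's inequality in its exact form is false for matrix variables \cite{CGMT}. An asymptotic version was recently obtained in \cite{MG} by means of nested Gibbs measures. Such measures also appear in our proof, but we need an error governed by the effective rank alone, however large $n$ and the dimension are. We prove the required bound directly, and use neither those papers' results nor Theorems \ref{thKL} and \ref{thHan}.

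For $u,v\in\R^d$ put
\[
b(u,v)=\la Gu,Gv\ra-n\la u,v\ra .
\]

\begin{theorem}\label{thprod}
Let $T_1,T_2\subset\R^d$ be finite and nonempty, and let $\alpha_i,w_i>0$ satisfy
\[
\max_{u\in T_i}|u|\le\alpha_i,\qquad\E\max_{u\in T_i}\la g,u\ra\le w_i,\qquad
R:=\frac{w_1}{\alpha_1}\wedge\frac{w_2}{\alpha_2}\ge\frac12 .
\]
Then
\[
\E\max_{T_1\times T_2}b\le(1+CR^{-2/7})\bigl(\sqrt n\,(\alpha_1w_2+\alpha_2w_1)+w_1w_2\bigr).
\]
\end{theorem}

Up to a constant factor this is known, even for subgaussian vectors; see Chen and Sanz-Alonso \cite{CS}. The new point is the leading constant $1$. The proof occupies Section \ref{secprod}.

We record a simple way to split the index set. If $\alpha_1=\alpha_2=1$ and $T_1\times T_2$ is a union of nonempty sets $\mathcal T_1,\dots,\mathcal T_N$, then
\begin{equation}\label{union}
\E\max_{T_1\times T_2}b\le\max_{j\le N}\E\max_{\mathcal T_j}b+C\sqrt N(\sqrt n+w_1+w_2).
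\end{equation}
Indeed, the gradient in $G$ of $\zeta_j=\max_{\mathcal T_j}b$ has length at most $\max_{T_1}|Gu|+\max_{T_2}|Gv|$. Thus $\Var\zeta_j\lesssim n+w_1^2+w_2^2$ by \eqref{gauss} and \eqref{chevet}, and $\E\max_j(\zeta_j-\E\zeta_j)\le(\sum_j\Var\zeta_j)^{1/2}$.

Here is the main theorem.

\begin{theorem}\label{thmain}
For every centered Gaussian vector $X\ne0$ in a separable Banach space and every $n\ge1$,
\[
(1-2\rr^{-1/2})\|\Sigma\|\Bigl(\sqrt{\frac\rr n}\vee\frac\rr n\Bigr)
\le\E\|\hat\Sigma-\Sigma\|\le
(1+C\rr^{-1/7})\|\Sigma\|\Bigl(2\sqrt{\frac\rr n}+\frac\rr n\Bigr).
\]
\end{theorem}

\begin{proof}
Normalize $\|\Sigma\|=1$ and put $w=\E\|X\|=\sqrt\rr$.

\emph{Upper bound.} The unit ball of $E^*$ contains a countable symmetric norming set. Exhaust it by finite symmetric sets $S$. Since $\hat\Sigma-\Sigma$ is symmetric, $\max_{u,v\in S}\la(\hat\Sigma-\Sigma)u,v\ra$ increases to $\|\hat\Sigma-\Sigma\|$. For each $S$, the family $(\la X,u\ra)_{u\in S}$ can be realized as $(\la g,u\ra)_{u\in T}$, where $T$ is a finite symmetric subset of the unit ball of some $\R^d$. Then $\E\max_T\la g,u\ra\le w$ and
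\begin{equation}\label{finite}
n\max_{u,v\in S}\la(\hat\Sigma-\Sigma)u,v\ra\stackrel{d}{=}\max_{T\times T}b .
\end{equation}
Apply Theorem \ref{thprod} with $T_1=T_2=T$, and then monotone convergence.

\emph{Lower bound.} We follow the conditioning argument of \cite{KL}, keeping track of constants. Assume $w\ge2$, as otherwise there is nothing to prove. Choose $u$ with $\|u\|\le1$ and $\la\Sigma u,u\ra=1$. The vector $\xi=(\la X_j,u\ra)_{j\le n}$ is standard normal, and it is independent of the vectors $X_j'=X_j-\xi_j\Sigma u$. Hence
\[
n(\hat\Sigma-\Sigma)u\stackrel d=(|\xi|^2-n)\Sigma u+|\xi|X_1' .
\]
Since $X_1'$ is symmetric, $\|\Sigma u\|\le1$ and $\Var|\xi|\le1$, we get
\[
n\E\|\hat\Sigma-\Sigma\|\ge\E|\xi|\,\E\|X_1'\|\ge\sqrt{n-1}\,(w-1).
\]
For $\rr\le n$ this is at least $(1-1/w)^2\sqrt n\,w$, which proves the claim. For $\rr\ge n$, Jensen's inequality conditionally on $X_1$ gives $n\E\|\hat\Sigma-\Sigma\|\ge\E\|X_1\|^2-1\ge\rr-1$, which suffices.
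\end{proof}

The same reduction applies to a jointly Gaussian centered pair $(X,Y)$ with values in two Banach spaces. Whatever the dependence between $X$ and $Y$, Theorem \ref{thprod} bounds the expected operator norm error of their sample cross-covariance by
\[
\bigl(1+C(\rr_X\wedge\rr_Y)^{-1/7}\bigr)\|\Sigma_X\|^{1/2}\|\Sigma_Y\|^{1/2}
\Bigl(\sqrt{\frac{\rr_X}n}+\sqrt{\frac{\rr_Y}n}+\frac{\sqrt{\rr_X\rr_Y}}n\Bigr).
\]

The next result shows that the interval in Theorem \ref{thmain} is the exact range of the leading term.

\begin{theorem}\label{thrange}
Let $n_k\ge1$ be integers, let $r_k\to\infty$, and put $\rho_k=\sqrt{r_k/n_k}$. For any numbers $\ell_k\in[\rho_k\vee\rho_k^2,\,2\rho_k+\rho_k^2]$ there are Gaussian vectors in finite-dimensional normed spaces, with covariances $\Sigma_k$, such that for samples of size $n_k$
\[
\frac{\rr(\Sigma_k)}{r_k}\to1,\qquad\frac{\E\|\hat\Sigma_k-\Sigma_k\|}{\|\Sigma_k\|\,\ell_k}\to1 .
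\]
\end{theorem}

\begin{proof}
Fix $n$, $w\ge1$ and $a\in[0,1]$. On $\R\times\R^d$ consider
\[
\|(x,y)\|=(|x|+a|y|)\vee|y|,\qquad X=(g_0,\,wd^{-1/2}g),
\]
where $g_0$ is standard normal and independent of $g$. The dual ball is the convex hull of the points $(s,z)$ with $s=\pm1$, $|z|\le a$, or with $s=0$, $|z|\le1$. Let $d\to\infty$. Then $\la\Sigma(s,z),(s',z')\ra\to ss'$ uniformly on this ball, so $\|\Sigma\|\to1$. Also, $\E\|X\|$ tends to a number in $[w,w+1]$.

The values of the functional $(s,z)$ on the sample form the vector $s\xi+wd^{-1/2}Gz$, where $\xi$ is standard normal in $\R^n$. Since $d^{-1}GG^T\to I_n$ in every $L_p$, the variable $n\|\hat\Sigma-\Sigma\|$ converges in $L_1$ to
\begin{equation}\label{zeta}
\zeta=\sup\bigl|\la s\xi+e,s'\xi+e'\ra-nss'\bigr| .
\end{equation}
Here $(s,e)$ and $(s',e')$ range over $\{s=\pm1,|e|\le aw\}\cup\{s=0,|e|\le w\}$. The variable $\zeta$ differs by at most $\bigl||\xi|^2-n\bigr|$ from
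\[
(2aw|\xi|+a^2w^2)\vee(w|\xi|+aw^2)\vee w^2 .
\]
As $\E\bigl||\xi|^2-n\bigr|\le\sqrt{2n}$ and $\E\bigl||\xi|-\sqrt n\bigr|\le\sqrt2$, it follows that
\[
\E\zeta=n\psi_a(w/\sqrt n)+O(\sqrt n+w),\qquad\psi_a(x)=(2ax+a^2x^2)\vee(x+ax^2)\vee x^2 .
\]
The relative error is $O(1/w)$, uniformly in $n$ and $a$. The function $a\mapsto\psi_a(x)$ is continuous and goes from $x\vee x^2$ to $2x+x^2$. Take $n=n_k$ and $w=\sqrt{r_k}$, choose $a$ with $\psi_a(\rho_k)=\ell_k$, and let $d$ be large enough.
\end{proof}

For $a=0$ and $1\ll\rr\ll n$, the operator norm in this example is asymptotic to $\rho$. The supremum of $|\la(\hat\Sigma-\Sigma)u,u\ra|$ is asymptotic to $\max_{0\le s\le1}2s(1-s)\rho=\rho/2$. So the factor $2$ in the polarization inequality does occur.

The upper bound can be refined if more is known about $X$. For $0\le\alpha\le\|\Sigma\|^{1/2}$ let
\begin{gather*}
w(\alpha)=\E\sup\{\la X,u\ra:\|u\|\le1,\ \la\Sigma u,u\ra\ge\alpha^2\},\\
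\Phi_n=\sup_{\alpha,\beta}\Bigl(\frac{\alpha w(\beta)+\beta w(\alpha)}{\sqrt n}+\frac{w(\alpha)w(\beta)}n\Bigr).
\end{gather*}
This is a bilinear counterpart of the first-order formula found in \cite{Han} for Euclidean spaces, which involves only $\alpha=\beta$. Clearly $\Phi_n\le\|\Sigma\|(2\rho+\rho^2)$.

\begin{corollary}
One has $\E\|\hat\Sigma-\Sigma\|\le(1+C\rr^{-1/9})\Phi_n$.
\end{corollary}

\begin{proof}
Let $\|\Sigma\|=1$ and $w=w(0)$. The choices $(\alpha,\beta)=(1,0)$ and $(0,0)$ show that $n\Phi_n\ge\sqrt n\,w\vee w^2$. By Theorem \ref{thmain} we may therefore assume $w\ge1$. Put $\varepsilon=w^{-2/9}$ and split the set $T$ in \eqref{finite} into the layers $j\varepsilon\le|u|<(j+1)\varepsilon$, $0\le j\le1/\varepsilon$. Apply Theorem \ref{thprod} to each pair of nonempty layers, using the parameters $(j+1)\varepsilon$ and $w(j\varepsilon)+\varepsilon w$ for layer $j$. Then $R\ge\varepsilon w/2$, so $R^{-2/7}\lesssim\varepsilon$, and each pair contributes at most $(1+C\varepsilon)n\Phi_n$. The remainder in \eqref{union} is at most $C(\sqrt n+w)/\varepsilon\lesssim\varepsilon n\Phi_n$.
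\end{proof}

We turn to concentration. Recall that $\bar\rho=(1+C\rr^{-1/7})\rho$, where $C$ is the constant of Theorem \ref{thmain}.

\begin{theorem}\label{thconc}
For $t\ge1$, with probability at least $1-2e^{-t}$,
\[
\Bigl|\|\hat\Sigma-\Sigma\|-\E\|\hat\Sigma-\Sigma\|\Bigr|\le\|\Sigma\|\bigl(2(1+\bar\rho)\tau+\tau^2\bigr).
\]
\end{theorem}

This is a consequence of the next theorem, in which the effective rank does not appear. Its proof is given in Section \ref{secconc}.

\begin{theorem}\label{throot}
Let $\eta=(1+\|\hat\Sigma-\Sigma\|/\|\Sigma\|)^{1/2}$. Then $\Var\eta\le1/(2n)$ and, for all $t>0$,
\[
\mathbb P\{\eta-\E\eta>\tau\}\le e^{-t},\qquad\mathbb P\{\eta-\E\eta<-\tau\}\le e^{-t}.
\]
\end{theorem}

To deduce Theorem \ref{thconc}, note that $\E\eta\le(\E\eta^2)^{1/2}\le1+\bar\rho$ by Theorem \ref{thmain}. If $|\eta-\E\eta|\le\tau$, then
\[
-2\tau\E\eta-\Var\eta\le\eta^2-\E\eta^2\le2\tau\E\eta+\tau^2,
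\]
and $\Var\eta\le\tau^2$ for $t\ge1$. The upper tail alone gives the following bound.

\begin{corollary}
For $t>0$, with probability at least $1-e^{-t}$,
\[
\|\hat\Sigma-\Sigma\|\le\|\Sigma\|\bigl((1+\bar\rho+\tau)^2-1\bigr).
\]
\end{corollary}

The constants in $\tau$ are optimal. Take $a=1$ and any $w\ge1$ in the proof of Theorem \ref{thrange}. Then $\sqrt n\,\eta$ converges in $L_1$ to $F=(n+\zeta)^{1/2}$. By \eqref{zeta}, $F\ge|\xi|+w$ and $\E F^2\le(\sqrt n+w)^2+\sqrt{2n}$. Hence
\[
\mathbb P\{F-\E F>s\}\ge\mathbb P\{|\xi|>\sqrt n+s+1\}.
\]
By the usual chi-square asymptotics, the logarithm of the right-hand side is $-(1+o(1))s^2$ for $1\ll s\ll\sqrt n$, and $-(1+o(1))s^2/2$ for $s\gg\sqrt n$. So Theorem \ref{throot} fails with $c\tau$ in place of $\tau$ for any fixed $c<1$, both when $1\ll t\ll n$ and when $t\gg n$.

\section{Proof of the bound for bilinear forms}\label{secprod}

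This section proves Theorem \ref{thprod}. We first work with a finite set $\cU$ of matrices $U\in\R^{d\times2}$ that share one Gram matrix. Assume that
\begin{equation}\label{setting}
U^TU=Q\ \ (U\in\cU),\qquad\tr Q=1,\qquad
\E\max_{U\in\cU}\la hL,U\ra\le W|L|\ \ (L\in\R^{2\times2}).
\end{equation}
Put $\delta=\delta(W)=(W^{-1}\log W)^{1/3}$. We assume $W\ge W_0$, where $W_0\ge3$ is an absolute constant so large that $\delta\le1/4$. Note that $\delta^2W\ge1$.

For $U,U'\in\cU$ define
\[
D=\tfrac12(U-U')^T(U-U'),\qquad\omega=\la UJ,U'\ra,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
Then $D\succeq0$, $\tr D\le2$, $|\omega|\le1$, and
\begin{equation}\label{split}
Q-U^TU'=D-\tfrac{\omega}2J .
\end{equation}
The antisymmetric term has no sign, and it is the obstacle to a comparison of Slepian--Gordon type. We shall replace the maximum over $\cU$ by a smooth function whose Hessian gives little weight to this term.

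\begin{definition}
A $C^2$ function $\Psi:\R^{\cU}\to\R$ is a \emph{smooth maximum} if $\Psi(H)\ge\max_UH(U)$ and its derivatives in any direction $f\in\R^\cU$ have the form
\[
\partial_f\Psi=\sum_Up(U)f(U),\qquad
\partial_f^2\Psi=\frac12\sum_{U,U'}\pi(U,U')\bigl(f(U)-f(U')\bigr)^2 .
\]
Here $p$ is a probability vector and $\pi$ is a symmetric nonnegative kernel, both bounded and continuous in $H$.
\end{definition}

We write $p[\,\cdot\,]$ and $\pi[\,\cdot\,]$ for sums with these weights. The definition implies $\Psi(H+c)=\Psi(H)+c$ for constants $c$ and, by polarization,
\begin{equation}\label{dp}
\partial_fp(U)=\sum_{U'}\pi(U,U')\bigl(f(U)-f(U')\bigr).
\end{equation}

The first construction is the Parisi recursion from spin glass theory; see Guerra \cite{Gu}. That a small perturbation makes the overlap $U^TU'$ nearly symmetric is known from the work of Panchenko \cite{Pa} and Mourrat \cite{Mo}; compare also \cite{MG}. Our control of covariances by martingale increments follows the idea of Eldan's stochastic localization \cite{El}. The variances below are chosen so that the bound does not depend on the number of steps.

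\begin{lemma}\label{lem1}
There is a smooth maximum $\Psi$ such that, for every $H$,
\[
\Psi(H)\le\max H+C\delta W,\qquad\pi\ge p\otimes p,\qquad
\pi[\omega^2]\lesssim\delta^2W\Bigl(1+\frac{\pi[\tr D]}W\Bigr)^{1/2},
\]
where the second inequality is entrywise.
\end{lemma}

\begin{proof}
Fix an integer $K\ge1\vee\log\operatorname{card}\cU$ and set
\[
c_k=k^{-1}(1+k/W)^{-1/2},\qquad\Lambda=\sum_{k\ge1}c_k\lesssim\log W,\qquad q_k=\delta^2c_k/\Lambda .
\]
For $y\in\R^{d\times2}$ and $k=K,\dots,1$ define
\begin{align*}
\Psi_K(y)&=\frac1{K+1}\log\sum_U\exp\bigl\{(K+1)(H(U)+\la y,U\ra)\bigr\},\\
\Psi_{k-1}(y)&=\frac1k\log\E\exp\bigl\{k\Psi_k(y+\sqrt{q_k}\,h)\bigr\},
\end{align*}
and let $\Psi(H)=\Psi_0(0)-\frac12\sum_{k\le K}kq_k$.

Since $|U|=1$, backward induction gives $\Psi_k(y)\ge H(U)+\la y,U\ra+\frac12\sum_{k<l\le K}lq_l$. Thus $\Psi(H)\ge\max H$. Each $\Psi_k$ is $1$-Lipschitz, so \eqref{gauss} gives $\Psi_{k-1}(y)\le\E\Psi_k(y+\sqrt{q_k}\,h)+kq_k/2$. Iterating, and using $\sum q_k\le\delta^2$ and \eqref{setting}, we get $\Psi(H)\le\max H+\sqrt2\,\delta W+1$.

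To compute derivatives, consider the following Markov chain. Let $y_0=0$, and let $y_k$ have conditional density proportional to
\[
\exp\bigl\{k\Psi_k(y)-|y-y_{k-1}|^2/(2q_k)\bigr\}.
\]
Finally, draw $U$ with probabilities proportional to $\exp\{(K+1)(H(U)+\la y_K,U\ra)\}$. Write $\E_k$ and $\Var_k$ for the expectation and variance given $y_0,\dots,y_k$. Differentiating the recursion with respect to $H$ gives $\partial_f\Psi_k(y_k)=\E_kf(U)$ and
\[
\partial_f^2\Psi_{k-1}(y_{k-1})=\E_{k-1}\partial^2_f\Psi_k(y_k)+k\Var_{k-1}\E_kf(U).
\]
By the law of total variance and backward induction,
\begin{equation}\label{hess}
\partial_f^2\Psi_k(y_k)=(k+1)\Var_kf(U)+\sum_{k<l\le K}\E_k\Var_lf(U).
\end{equation}
Let $p_k$ be the conditional law of $U$ given $y_0,\dots,y_k$. The case $k=0$ shows that $\Psi$ is a smooth maximum with
\[
p=p_0,\qquad\pi=\sum_{k=0}^K\E\,p_k\otimes p_k\ge p\otimes p .
\]

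It remains to bound $\pi[\omega^2]$. Let $\mu_k$ be the mean of $p_k$ and $\cC_k$ its covariance operator on $\R^{d\times2}$. Since $J$ is antisymmetric,
\[
\omega=\la UJ,U'-\mu_k\ra-\la\mu_kJ,U-\mu_k\ra .
\]
The two terms are orthogonal under $p_k\otimes p_k$, and each has second moment at most $\|\cC_k\|$. Hence
\begin{equation}\label{omega}
\pi[\omega^2]\le2\sum_{k=0}^K\E\|\cC_k\| .
\end{equation}
Put $a_k=\E|\mu_k-\mu_{k-1}|^2$. As $(\mu_k)$ is a martingale, $\sum_{k>l}a_k\le\E\tr\cC_l\le1$. Summing over $l$, we obtain
\begin{equation}\label{ak}
\sum_ka_k\le1,\qquad\sum_kka_k\le\sum_{l=0}^K\E\tr\cC_l=\pi[\tr D].
\end{equation}

Differentiation in $y$ is differentiation in $H$ along a linear function of $U$. Therefore $\nabla\Psi_k(y_k)=\mu_k$ and, by \eqref{hess},
\[
B_k:=\E_{k-1}\nabla^2\Psi_k(y_k)\succeq k\,\E_{k-1}\cC_k\succeq0 .
\]
The negative gradient of the conditional log-density of $y_k$ is $z_k=(y_k-y_{k-1})/q_k-k\mu_k$. Integration by parts gives
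\[
\E_{k-1}z_k=0,\qquad\E_{k-1}z_k\otimes\mu_k=B_k,\qquad
\E_{k-1}z_k\otimes z_k=q_k^{-1}I-kB_k\preceq q_k^{-1}I .
\]
Consequently,
\[
|B_k|^2=\E_{k-1}\la B_kz_k,\mu_k-\mu_{k-1}\ra\le|B_k|\,q_k^{-1/2}\bigl(\E_{k-1}|\mu_k-\mu_{k-1}|^2\bigr)^{1/2}.
\]
Now $\cC_{k-1}$ is the sum of $\E_{k-1}\cC_k$ and the conditional covariance of $\mu_k$. It follows that
\[
\E\|\cC_{k-1}\|\le a_k+\frac1k\sqrt{\frac{a_k}{q_k}}=a_k+\sqrt{(1+k/W)a_k}\;\frac{c_k}{\sqrt{q_k}} .
\]
We have $\|\cC_K\|\le1$ and $\sum_kc_k^2/q_k\le\Lambda^2/\delta^2$. By \eqref{ak} and the Cauchy--Schwarz inequality,
\[
\sum_{k=0}^K\E\|\cC_k\|\le2+\frac\Lambda\delta\Bigl(1+\frac{\pi[\tr D]}W\Bigr)^{1/2}.
\]
Since $\Lambda/\delta\lesssim\delta^2W$, the claim follows from \eqref{omega}.
\end{proof}

Next we control the symmetric term $D$, with the exact constant. For this we add a Gaussian linear field whose covariance is allowed to adapt to $H$. Adapting an external field is a familiar device; compare \cite{BM,Mo}.

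\begin{lemma}\label{lem2}
There is a smooth maximum $\bar\Psi$, with weights $\bar p$ and $\bar\pi$, such that $\bar\Psi(0)\le W/2+C\delta W$ and, for every $H$ and every family $(A_U)_{U\in\cU}$ of positive semidefinite $2\times2$ matrices,
\[
\bar\pi[\omega^2]\lesssim\delta^2W,\qquad
\bar\pi[\la A_U,D\ra]\le W\,\bar p[\tr A_U]+C\delta W\max_U\tr A_U .
\]
\end{lemma}

\begin{proof}
Choose an even integer $m\in[\delta^{-2},2\delta^{-2}]$. Let $\nu$ be the probability measure on $\R^{2\times2}$ with density proportional to $e^{-\phi}$, where
\[
\phi(L)=W|L|^2/2-m\log|\det L| .
\]
With $\Psi$ from Lemma \ref{lem1}, define
\[
\bar\Psi(H)=\log\int\E\exp\bigl\{\Psi(H+\la hL,\cdot\ra)\bigr\}\,\nu(dL).
\]
Jensen's inequality gives $\bar\Psi(H)\ge\max H$. By \eqref{gauss}, \eqref{setting} and $\delta W\ge1$,
\[
\log\E\exp\max_U\la hL,U\ra\le W|L|+\frac{|L|^2}2\le\frac W{2(1-2\delta)}+\frac{(1-\delta)W|L|^2}2 .
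\]
Under $\nu$, the variable $W|L|^2$ is chi-square with $2m+4$ degrees of freedom, as one sees in polar coordinates. Therefore
\[
\bar\Psi(0)\le\frac W{2(1-2\delta)}+(m+2)\log\frac1\delta+C\delta W\le\frac W2+C\delta W .
\]

Fix $H$. In the rest of the proof, $\Psi$, $p$ and $\pi$ are evaluated at $H+\la hL,\cdot\ra$. Let $\bE$ be the expectation over $(L,h)$ reweighted by $e^{\Psi}$ and normalized. Differentiating under the integral, we find
\[
\bar p=\bE p,\qquad\bar\pi=\bE(\pi-p\otimes p)+\bar p\otimes\bar p .
\]
Since $\pi\ge p\otimes p$, the function $\bar\Psi$ is a smooth maximum. Moreover $\bar\pi\le\bE\pi+\bar p\otimes\bar p$. As $\omega^2\le1$ and $0\le\la A_U,D\ra\le2\tr A_U$, it is enough to prove the two remaining bounds for $\bE\pi$.

\emph{Integration by parts in $L$.} We have $\nabla\phi=WL-mL^{-T}$ and $\Delta\phi=4W+m|L^{-1}|^2$, the latter because the determinant is affine in each entry. Put
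\[
Y_U=h^TU-\nabla\phi(L),\qquad x=m\,\bE|L^{-1}|^2 .
\]
The number $x$ is finite, since $|L^{-1}|=|L|/|\det L|$ and $m\ge2$. From $\la hL,U\ra=\la L,h^TU\ra$ and $\pi\ge p\otimes p$ we get
\[
\nabla_L(\Psi-\phi)=p[Y_U],\qquad\Delta_L\Psi\ge p[|Y_U|^2]-|p[Y_U]|^2 .
\]
For each $h$, the function $L\mapsto e^{\Psi-\phi}$ is $C^2$ and decays rapidly together with its derivatives, so its Laplacian integrates to zero. This yields $\bE p[|Y_U|^2]\le\bE\Delta\phi=4W+x$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{resid}
\bE p\bigl[|L^{-1}||Y_U|\bigr]\le\sqrt{x(4W+x)/m}\le\delta(x+2W).
\end{equation}

\emph{Integration by parts in $h$.} For fixed $L$ and $U$, \eqref{dp} gives
\[
\E\,e^\Psi p(U)\,h=\E\,e^\Psi\sum_{U'}\bigl(p(U)p(U')\,U'+\pi(U,U')(U-U')\bigr)L^T .
\]
Transpose this identity, multiply it by $L^{-1}$ on the left and by $U$ on the right, and take the inner product with $A_U$. The symmetric part of $(U-U')^TU$ is $D$, and $L^{-1}h^TU=WI-mL^{-1}L^{-T}+L^{-1}Y_U$. Summing over $U$ and integrating over $L$, we obtain
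\begin{multline}\label{ident}
\bE\pi[\la A_U,D\ra]+\bE(p\otimes p)[\la A_U,U'^TU\ra]\\
=\bE p\bigl[W\tr A_U-m\la A_U,L^{-1}L^{-T}\ra+\la A_U,L^{-1}Y_U\ra\bigr].
\end{multline}

First take $A_U=I$. The second term on the left is then nonnegative, so \eqref{resid} gives
\[
\bE\pi[\tr D]+x\le2W+\delta(x+2W).
\]
Hence $x\le6W$ and $\bE\pi[\tr D]\le3W$. Lemma \ref{lem1} and Jensen's inequality now show that $\bE\pi[\omega^2]\lesssim\delta^2W$.

For general $A_U\succeq0$, drop the nonpositive term containing $m$ in \eqref{ident}. Use $|\la A_U,U'^TU\ra|\le\tr A_U$ and \eqref{resid}. The result is
\[
\bE\pi[\la A_U,D\ra]\le W\bar p[\tr A_U]+(8\delta W+1)\max_U\tr A_U .\qedhere
\]
\end{proof}

We now use $\bar\Psi$ in a Gaussian interpolation.

\begin{lemma}\label{lem3}
Assume \eqref{setting}. For every symmetric $2\times2$ matrix $M$ with $\theta=\|M\|<1$,
\begin{multline*}
\E\max_{U\in\cU}\la M,U^TG^TGU-nQ\ra\\
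\le W^2+n\la M^2(I-M)^{-1},Q\ra+C\delta\Bigl(W^2\log\frac e{1-\theta}+\frac{n\theta^2\tr Q}{1-\theta}\Bigr).
\end{multline*}
By homogeneity, the same bound holds for $\tr Q=\kappa^2>0$, provided that $W/\kappa\ge W_0$ and $\delta=\delta(W/\kappa)$.
\end{lemma}

\begin{proof}
For $t\in[0,1]$ put
\[
M_t=M\bigl(I-(1-t)M\bigr)^{-1},\qquad Q_t=Q+(1-t)\delta I .
\]
Then $\frac d{dt}M_t=-M_t^2$, and so $\int_0^1M_t^2\,dt=M^2(I-M)^{-1}$. Let $\Gamma\in\R^{n\times2}$ be independent of $G$, with independent $N(0,Q_0)$ rows. For $U\in\cU$ set
\[
Z=\sqrt t\,GU+\sqrt{1-t}\,\Gamma,\qquad
H_t(U)=\frac1{2W}\la M_t,Z^TZ-nQ_t\ra,\qquad V=\frac1WZM_t .
\]
Thus $V$ is the gradient of $H_t(U)$ with respect to $Z$. We write $V'$ for the same matrix built from $U'$.

Let $\Theta(t)=\E\bar\Psi(H_t)$. The left-hand side in the lemma is at most $2W\Theta(1)$. Since $H_0$ does not depend on $U$ and has mean zero,
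\begin{equation}\label{start}
\Theta(0)=\bar\Psi(0)\le W/2+C\delta W .
\end{equation}
For $0<t<1$, with $\bar p$ and $\bar\pi$ evaluated at $H_t$,
\[
\Theta'(t)=\frac n{2W}\bigl(\la M_t^2,Q_t\ra+\delta\tr M_t\bigr)-\frac W2\E\bar p[|V|^2]
+\E\bar p\Bigl[\frac{\la V,GU\ra}{2\sqrt t}-\frac{\la V,\Gamma\ra}{2\sqrt{1-t}}\Bigr].
\]
Gaussian integration by parts in $G$ and in $\Gamma$ gives
\begin{align*}
\frac{\E\bar p[\la V,GU\ra]}{\sqrt t}&=\frac nW\la M_t,Q\ra+\frac12\E\bar\pi\bigl[|VU^T-V'U'^T|^2\bigr],\\
\frac{\E\bar p[\la V,\Gamma\ra]}{\sqrt{1-t}}&=\frac nW\la M_t,Q_0\ra+\frac12\E\bar\pi\bigl[\la Q_0,(V-V')^T(V-V')\ra\bigr].
\end{align*}
Because $U^TU=U'^TU'=Q$,
\[
|VU^T-V'U'^T|^2-\la Q,(V-V')^T(V-V')\ra=2\la Q-U^TU',V^TV'\ra .
\]
The terms with $\delta\tr M_t$ cancel, and we are left with
\[
\Theta'(t)=\frac n{2W}\la M_t^2,Q_t\ra-\frac W2\E\bar p[|V|^2]
+\E\bar\pi\Bigl[\frac12\la Q-U^TU',V^TV'\ra-\frac\delta4|V-V'|^2\Bigr].
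\]

Insert \eqref{split}. Since $D\succeq0$, we have $2\la D,V^TV'\ra\le\la D,V^TV\ra+\la D,V'^TV'\ra$. Since $\la J,V^TV'\ra=\la VJ,V'-V\ra$, we also have
\[
-\frac\omega4\la J,V^TV'\ra-\frac\delta4|V-V'|^2\le\frac{\omega^2|V|^2}{16\delta}.
\]
So, by the symmetry of $\bar\pi$, the last term of $\Theta'(t)$ is at most
\[
\frac12\E\bar\pi[\la V^TV,D\ra]+\frac1{16\delta}\E\Bigl(\bar\pi[\omega^2]\max_U|V|^2\Bigr).
\]
Apply Lemma \ref{lem2} with $A_U=V^TV$, for each realization of $G$ and $\Gamma$. Its main term cancels $-\frac W2\E\bar p[|V|^2]$ exactly, and we obtain
\begin{equation}\label{deriv}
\Theta'(t)\le\frac n{2W}\la M_t^2,Q+\delta I\ra+C\delta W\,\E\max_U|V|^2 .
\end{equation}

Taking $L=\operatorname{diag}(1,0)$ and $L=\operatorname{diag}(0,1)$ in \eqref{setting} shows that \eqref{chevet} applies to each column of $U$, with $w=W$. Hence $W^2\E\max_U|V|^2\lesssim\|M_t\|^2(n+tW^2)$. Finally, $\|M_t\|\le\theta/(1-\theta+t\theta)$, so that
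\[
\int_0^1\|M_t\|^2dt\le\frac{\theta^2}{1-\theta},\qquad\int_0^1t\|M_t\|^2dt\le\log\frac1{1-\theta}.
\]
Integrate \eqref{deriv}, add \eqref{start}, and multiply by $2W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thprod}]
By homogeneity and symmetry, assume $\alpha_1=\alpha_2=1$ and $R=w_1\le w_2$. We may also assume $R\ge W_0$: otherwise multiply $w_1$ and $w_2$ by $2W_0$, which only affects the constant $C$. Put $B=\sqrt n(w_1+w_2)+w_1w_2$.

Split $T_1\times T_2$ into at most $2R$ classes, on each of which $|\la u,v\ra-c|\le1/R$ for a fixed number $c$. The remainder in \eqref{union} is at most $C\sqrt R(\sqrt n+w_2)\le CB/\sqrt R$. It therefore suffices to treat one class $\mathcal T$.

\emph{Fixing the Gram matrix.} Let $\alpha^2=1+1/R$. For $(u,v)\in\mathcal T$ the matrix
\[
\begin{pmatrix}\alpha^2-|u|^2&c-\la u,v\ra\\c-\la u,v\ra&\alpha^2-|v|^2\end{pmatrix}
\]
is positive semidefinite, by diagonal dominance. Append its square root to the $d\times2$ matrix $(u,v)$ as two further rows. This gives $\tilde u,\tilde v\in\R^{d+2}$ with $|\tilde u|=|\tilde v|=\alpha$ and $\la\tilde u,\tilde v\ra=c$. The appended parts have length at most $\sqrt2$, so the sets of vectors $\tilde u$ and $\tilde v$ satisfy the width assumption with $w_i'=w_i+2$. Add two independent standard Gaussian columns to $G$. The conditional mean of $b(\tilde u,\tilde v)$ given the old columns is $b(u,v)$. By Jensen's inequality, it is enough to bound $\E\max_{\mathcal T}b(\tilde u,\tilde v)$.

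\emph{Choice of parameters.} Put $N_i=\alpha\sqrt n+w_i'$, $s_i=w_i'/N_i$ and $\theta=\sqrt{s_1s_2}$. Define
\[
U=\Bigl(\frac{\tilde u}{\sqrt{w_1'N_1}},\frac{\tilde v}{\sqrt{w_2'N_2}}\Bigr),\qquad
M=\begin{pmatrix}0&\theta\\\theta&0\end{pmatrix},\qquad W=\sqrt{s_1+s_2}.
\]
The matrices $U$ have a common Gram matrix $Q$, and
\[
\la M,U^TG^TGU-nQ\ra=\frac{2\,b(\tilde u,\tilde v)}{N_1N_2}.
\]
If $L$ has columns $L_1,L_2$, then $\E\max_U\la hL,U\ra\le\sqrt{s_1}|L_1|+\sqrt{s_2}|L_2|\le W|L|$. Furthermore,
\[
nQ_{ii}=\frac{(1-s_i)^2}{s_i},\qquad Q_{ii}=\frac{s_i\alpha^2}{w_i'^2}\le\frac{s_i}{R^2}.
\]
Thus $W/\kappa\ge R$ for $\kappa^2=\tr Q$, and Lemma \ref{lem3} applies with $\delta\le\delta(R)$.

Here $M^2(I-M)^{-1}=\theta^2(I+M)/(1-\theta^2)$. Using $Q_{12}\le\sqrt{Q_{11}Q_{22}}$, we get
\begin{align*}
n\la M^2(I-M)^{-1},Q\ra&\le\frac{s_2(1-s_1)^2+s_1(1-s_2)^2+2s_1s_2(1-s_1)(1-s_2)}{1-s_1s_2}\\
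&=s_1+s_2-2s_1s_2 .
\end{align*}
The same fraction bounds $n\theta^2\tr Q/(1-\theta^2)$, so $n\theta^2\tr Q/(1-\theta)\le2W^2$. Also $1/(1-\theta)\le2/(1-s_1)\le2(R+3)$ and $W^2\le2(s_1+s_2-s_1s_2)$. Lemma \ref{lem3} now gives
\begin{align*}
\E\max_{\mathcal T}b(\tilde u,\tilde v)&\le\bigl(1+C\delta(R)\log R\bigr)N_1N_2(s_1+s_2-s_1s_2)\\
&=\bigl(1+C\delta(R)\log R\bigr)\bigl(\alpha\sqrt n(w_1'+w_2')+w_1'w_2'\bigr).
\end{align*}
The last factor is at most $(1+2/R)^2B$, and $\delta(R)\log R=R^{-1/3}\log^{4/3}R\lesssim R^{-2/7}$.
\end{proof}

\section{Proof of the concentration inequality}\label{secconc}

We shall see that $\sqrt n\,\eta$ is a $1$-Lipschitz function of the underlying Gaussian matrix. This accounts for the term $\sqrt{2t/n}$ in $\tau$. The better constant for $t\ll n$ comes from invariance under rotations of the sample. It is well known that evenness improves the Poincar\'e constant by a factor of two; see \cite{CFM,BC}. The next lemma applies this observation to each row separately, within the Bakry--\'Emery argument.

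\begin{lemma}\label{lem4}
Let $F:\R^{n\times d}\to\R$ be $1$-Lipschitz, with $F(OG)=F(G)$ for all orthogonal $n\times n$ matrices $O$. Then, for all $\lambda\in\R$,
\[
\log\E e^{\lambda(F(G)-\E F(G))}\le\frac{\lambda^2}4\Bigl(1+\frac{|\lambda|}{\sqrt n}\Bigr).
\]
\end{lemma}

\begin{proof}
Replacing $F$ by $-F$ if necessary, assume $\lambda>0$. Let $f=e^{\lambda F}/\E e^{\lambda F}$ and let $P_s$ be the Ornstein--Uhlenbeck semigroup. For $s>0$ write $P_sf=e^\varphi$. By Mehler's formula, $\varphi$ is smooth with bounded derivatives, has the same invariance as $F$, and satisfies $|\nabla\varphi|\le\lambda$. Put
\[
\mathcal I(s)=\E e^\varphi|\nabla\varphi|^2\le\lambda^2,\qquad\mathcal J(s)=\E e^\varphi|\nabla^2\varphi|^2 .
\]
We use the standard identities \cite[Section 5.7]{BGL}
\begin{equation}\label{BE}
\E f\log f=\int_0^\infty\mathcal I(s)\,ds,\qquad\mathcal I'=-2\mathcal I-2\mathcal J .
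\end{equation}

Let $\nabla_j$ be the gradient in the $j$th row. The function $e^{\varphi/2}$ is even in this row, so $\nabla_je^{\varphi/2}$ has conditional mean zero given the other rows. The Poincar\'e inequality, applied to each of its coordinates, gives
\[
\E e^\varphi|\nabla_j\varphi|^2\le\E e^\varphi\bigl|\nabla_j^2\varphi+\tfrac12\nabla_j\varphi\otimes\nabla_j\varphi\bigr|^2 .
\]
Summing over $j$ and using Minkowski's inequality, we get
\[
\sqrt{\mathcal I}\le\sqrt{\mathcal J}+\frac12\Bigl(\sum_j\E e^\varphi|\nabla_j\varphi|^4\Bigr)^{1/2}.
\]
If $z$ is uniform on the unit sphere of $\R^n$, then $\E|A^Tz|^4\le3|A|^4/n^2$ for every $n\times d$ matrix $A$. Since $\nabla\varphi(OG)=O\nabla\varphi(G)$, averaging over $O$ bounds the last sum by $3n^{-1}\E e^\varphi|\nabla\varphi|^4\le3\lambda^2\mathcal I/n$. Therefore $\mathcal J\ge(1-x)_+^2\mathcal I$, where $x=\lambda/\sqrt n$.

By \eqref{BE} and Gronwall's inequality,
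\[
\frac d{d\lambda}\Bigl(\frac1\lambda\log\E e^{\lambda F}\Bigr)=\frac{\E f\log f}{\lambda^2}
\le\frac1{2(1+(1-x)_+^2)}\le\frac{1+2x}4 .
\]
Integration in $\lambda$ (Herbst's argument) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{throot}]
Let $\|\Sigma\|=1$, take $T$ as in \eqref{finite}, and put $F(G)=(n+\max_{T\times T}b)^{1/2}$. For $u\in T$ we have $|Gu|^2=n|u|^2+b(u,u)\le F(G)^2$. Hence, for every $n\times d$ matrix $A$ and all $u,v\in T$,
\[
\la(G+A)u,(G+A)v\ra\le\la Gu,Gv\ra+2F(G)|A|+|A|^2 .
\]
This shows that $F(G+A)\le F(G)+|A|$. So $F$ is $1$-Lipschitz, and clearly $F(OG)=F(G)$. Lemma \ref{lem4} and \eqref{gauss} give
\[
\log\E e^{\lambda(F-\E F)}\le\frac{\lambda^2}4\Bigl(1+\frac{|\lambda|}{\sqrt n}\Bigr)\wedge\frac{\lambda^2}2 .
\]
By monotone convergence and Fatou's lemma, the same bound holds for $\sqrt n\,\eta$. Letting $\lambda\to0$ gives $\Var\eta\le1/(2n)$. Chernoff's bound with $\lambda=\pm2\sqrt t$ gives the deviation $\sqrt t+t/\sqrt n$ for $\sqrt n\,\eta$, and with $\lambda=\pm\sqrt{2t}$ it gives the deviation $\sqrt{2t}$.
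\end{proof}

Two limitations should be noted. First, we do not claim that the remainder in Theorem \ref{thmain} is optimal. The proof gives $\rr^{-1/6}\log^{4/3}\rr$ for large $\rr$, whereas Theorem \ref{thHan} has $\rr^{-1/2}$ in the Euclidean case. Second, all our arguments use Gaussianity, so they do not sharpen the subgaussian upper bound of \cite{KL}.

\end{document}
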